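# Credit Assignment Without Slots: How Much Replay a Deep Transformer Needs

Claude

*Autonomous unpublished manuscript*

## Abstract

Transformers learn by sending error signals back to every item in their context. A network that holds its context in connection weights must reinstate a past item before it can improve that item's encoding. Bhandarkar and McClelland (2025) showed in simulations that one reinstatement per sequence can train a one-layer transformer on a recall task. We determine the worst-case cost at every depth. Consider a transformer with $L$ layers and context length $T$ whose layers do not amplify gradients. Estimating the gradient of a batch of $n$ sequences to accuracy $\varepsilon$ takes $T(nT\varepsilon^2)^{-1/L}$ reinstatements per sequence, up to factors polynomial in $L$ and $\log T$. An unbiased rule attains this bound by storing errors in Hebbian fast weights and replaying items according to the error they hold. No adaptive rule improves on it by more than these factors, even if it reinstates blends of items and computes freely with all stored activity. Thus a single sequence costs a constant number of reinstatements at depth one, about $\sqrt T$ at depth two, and nearly $T$ at depth $\log T$. With a fixed budget per sequence, the batch must contain about $T^{L-1}$ sequences. If each layer has gain at most $\Lambda$, this becomes $\min(T,\Lambda^2)^{L-1}$.

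## 1 Introduction

A transformer keeps the activity produced by each past token in its own storage location, or *slot*. Slots allow later tokens to attend to earlier ones. They also allow later errors to change how earlier tokens are encoded. The first function has a known counterpart in connection weights, since attention is retrieval from a modern Hopfield network (MHN) [2, 3].

Bhandarkar and McClelland [1] asked whether the second function has such a counterpart as well. They added fast weights that *reinstate* a past input when an error arrives, so that the input can pass through the encoder again. Their models have one attention layer and reinstate one blend of items per sequence. We take up three issues raised by this proposal.

**1. In a deep model, each memory depends on other memories.** The encoding of a reinstated item was computed by attending to still earlier items, and credit must reach those too. In Section 2 we give a rule that delivers this credit without bias, at any depth, with one item active at a time.

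**2. Reinstatement is a scarce resource.** The encoder is shared by all items, so reinstatements must take turns. It has often been suggested that recalling a few relevant events could replace backpropagation through time [4, 5], and there are several methods for randomly thinning a backward pass [6–8]. We know of no lower bound on how many events a transformer must revisit. In Section 3 we prove one that applies to every adaptive reinstatement rule and nearly matches ours.

**3. Additional experience might make up for limited replay.** A learner could revisit a few items from each of many sequences and average the results. We determine this exchange rate. At depth $L$, halving the replay budget multiplies the required number of sequences by $2^L$, up to the factors separating our bounds.

Our analysis rests on a link between backpropagation through attention and the *Forrelation* problem from quantum query complexity [9–13]. Section 3.3 explains the link and what we borrow from that literature. Complete proofs are in the Supplementary Information (SI).

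## 2 A Slot-Free Learning Rule for Deep Transformers

### 2.1 Model Design

Given tokens $h^0_t=x_t$ for $t=1,\dots,T$, layer $l=1,\dots,L$ computes

$$u^l_t=f_l(h^{l-1}_t;\theta),\qquad h^l_t=\big(u^l_t,\ \text{the outputs } o_t \text{ of all heads}\big). \tag{1}$$

Each head reads its query $q_t$, key $k_t$ and value $v_t$ from fixed coordinates of $u^l_t$. It returns

$$o_t=\sum_{s\le t}a_{ts}v_s,\qquad a_{ts}=\operatorname{softmax}_s(q_t\cdot k_s+b_{ts}),$$

where $b_{ts}\in\mathbb R\cup\{-\infty\}$ is a fixed position bias or mask.

The *encoder* $f_l$ is any differentiable map applied separately at each position. It contains the residual sum, normalization, the feedforward block, and the matrices $W_Q,W_K,W_V$. The loss is a sum of known differentiable terms $\ell_t(h^L_t)$, and $g$ denotes its gradient with respect to the slow weights $\theta$. The minimal transformer of [1] has $L=1$ and a linear encoder.

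Each layer has an MHN with one memory neuron per item, as in [1]. We assume that neurons are allocated without collisions. Neuron $t$ holds its keys, its values and the encoder input $h^{l-1}_t$ in fast weights. We add *error weights* $e^l_t$, initially zero, which accumulate the error on $u^l_t$.

Suppose position $t$ is active and an error $\gamma$ arrives at one of its head outputs. Presenting $q_t$ to the key weights produces the activities $a_{ts}$. Presenting $\gamma$ to the value weights then produces $c_s=a_{ts}\,\gamma\cdot(v_s-o_t)$. The exact backward pass through this head is

$$e_s^{\rm value}\mathrel{+}=a_{ts}\gamma,\qquad e_s^{\rm key}\mathrel{+}=c_sq_t,\qquad e_t^{\rm query}\mathrel{+}=\sum_s c_sk_s. \tag{2}$$

The first two updates are Hebbian outer products. The third is one read from the key weights followed by one write. As in [1], we allow backpropagation within a single time step and the use of fast weights in both directions.

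### 2.2 Learning by Prioritized Reinstatement

As each loss term arrives, Eq. 2 writes its error into the top layer, and any direct error on $u^L_t$ is added to $e^L_t$. After the sequence ends, set $\hat g=0$. For $l=L,\dots,1$, repeat the following steps $r$ times independently, stopping if $e^l=0$.

1. **Select.** Choose a memory neuron $t$ with probability
$$\pi_t=\frac12\,\frac{|e^l_t|}{\sum_s|e^l_s|}+\frac12\,\frac{|e^l_t|^2}{\sum_s|e^l_s|^2}. \tag{3}$$
2. **Reinstate.** Retrieve $h^{l-1}_t$ and pass it through $f_l$. Backpropagate $e^l_t/(r\pi_t)$ through this encoder, and add the resulting parameter gradient to $\hat g$.
3. **Pass the error down.** If $l>1$, step 2 also gives an error on $h^{l-1}_t$. Add its component on $u^{l-1}_t$ to $e^{l-1}_t$. Send its other components through the heads of layer $l-1$ using Eq. 2.

The rule uses at most $Lr$ reinstatements. Apart from two shared normalizers, a neuron's priority depends only on its own error weights. Prioritizing replay by its expected effect is a familiar idea in reinforcement learning and in models of the hippocampus [14, 15].

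For the minimal transformer, Eq. 2 gives a further shortcut. The key gradient is $q\,(\sum_sc_sx_s)^\top$. A second blended reinstatement, weighted by $c_s$, therefore gives the exact $W_K$ gradient for which [1] used surrogate rules. We show next that deep transformers admit no comparable shortcut.

## 3 The Cost of Temporal Credit Assignment

### 3.1 Computational Goals

**Learners.** A learner processes $n$ sequences one after another at the same value of $\theta$. It knows the attention layers and the loss, and it sees all activity from the forward pass. Its memory, randomness and computation are unlimited.

It obtains further information about the encoders only through reinstatements. In one *reinstatement*, it chooses a layer $l$ and any affine combination of the patterns $h^{l-1}_t$ of the current sequence. It receives the value of $f_l$ at that point and the full Jacobians with respect to the input and to $\theta$. Choices may be adaptive, and every such evaluation counts, whether it is made before or after the error arrives.

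The learner has *accuracy* $\varepsilon$ if its output satisfies $\mathbb E|\hat g-\bar g|^2\le\varepsilon^2$, where $\bar g$ is the mean gradient of the batch.

**Transformers.** We want to separate the cost of replay from the problem of exploding gradients. For one sequence, let $\delta$ be the gradient of the loss with respect to $u^L$, and put

$$D_l=\frac{\partial u^l}{\partial u^{l-1}},\qquad G^l_t=\partial_\theta f_l(h^{l-1}_t;\theta),\qquad X^l_t=\frac{du^l_t}{d\theta}.$$

Vector norms are Euclidean and matrix norms are operator norms. For $K\ge1$, a transformer is *$K$-stable* on a batch if, for every sequence and layer,

$$\|D_l\|\le K,\qquad |\delta|^2\sum_t\|X^l_t\|^2\le1. \tag{4}$$

The second condition fixes the units of the loss and implies $|g|\le1$. It holds, for example, when every position has error at most $1/T$ and sensitivity at most one.

Let $R^*$ be the least number of reinstatements per sequence with which some learner has accuracy $\varepsilon$ on all $1$-stable instances. Throughout, $c$ and $C$ denote positive absolute constants.

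### 3.2 Results

**Theorem 1.** *Let $L\ge2$, $T\ge10^5L$, $n\ge1$ and $(nT)^{-1/2}\le\varepsilon\le1/4$. Put*

$$\rho=T\,(nT\varepsilon^2)^{-1/L}.$$

*Then*

$$\frac{c\,\rho}{L^3\log^4T}\ \le\ R^*\ \le\ L\lceil3\rho\rceil .$$

*The lower bound holds even for transformers with two heads and width $O(L^2)$. The upper bound is attained by an unbiased rule: prioritized reinstatement, or full replay if that is cheaper. For $K$-stable instances and any $L\ge1$, it holds with $L\lceil3K^2\rho\rceil$.*

At fixed accuracy, and ignoring logarithmic factors, the costs are as follows.

| Depth | Reinstatements for one sequence | Batch size for a fixed budget $R\ge L$ |
|---|---|---|
| $1$ | $1$ | $1$ |
| $2$ | $T^{1/2}$ | $T$ |
| $3$ | $T^{2/3}$ | $T^2$ |
| fixed $L$ | $T^{1-1/L}$ | $T^{L-1}$ |

At $L=\lceil\log T\rceil$, one sequence requires $cT/\log^7T$ reinstatements. The difficulty does not come from a small gradient. In our instances for $\varepsilon=1/4$, the gradient is a scalar whose magnitude exceeds $1/2$ with probability at least $0.96$. A learner below the threshold can predict its sign only slightly better than chance.

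These instances amplify the difference between two diffuse attention heads. To measure such amplification, say that an instance has *gain at most $\Lambda$*, where $\Lambda\ge1$, if

$$\sum_s\|(D_l)_{ts}\|\le\Lambda\quad\text{for all } l,t,$$

with the normalizations $\sum_t|\delta_t|\le1$ and $\|G^l_t\|\le1$. Attention weights sum to one. Hence bounded queries, keys, values and encoder Jacobians give a bound on $\Lambda$ that is independent of $T$.

**Theorem 2.**

*(a) At gain at most $\Lambda$, prioritized reinstatement on one sequence satisfies*
$$\mathbb E|\hat g-g|^2\le\frac{2L^3}{r}\Big(1+\frac1r\Big)^{L-1}\Lambda^{2(L-1)}.$$

*(b) Fix $L\ge2$ and a budget of $R\ge L$ reinstatements per sequence. Let $\varepsilon\le1/4$, and let $T_0=\min(T,\lfloor\Lambda^2\rfloor)$ be sufficiently large in terms of $L$ and $R$. Let $n^*$ be the least batch size at which accuracy $\varepsilon$ is attainable on all $1$-stable instances of gain at most $\Lambda$. Then*
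$$\Big(\frac{c}{RL^3\log^4T_0}\Big)^{L}\frac{T_0^{L-1}}{\varepsilon^2}\ \le\ n^*\ \le\ C^L\,\frac{T_0^{L-1}}{\varepsilon^2}.$$

*(c) Let $\nu\ge14$ and $2\le k\le\nu$ be integers. Suppose $L\ge2\nu k$ and $T\ge2\nu k\,2^\nu$. On $1$-stable instances of gain at most $3$, accuracy $1/4$ for one sequence requires at least $c\,2^{\nu(1-1/k)}/\nu^{11}$ reinstatements.*

By part (a), bounded gain makes the cost independent of context length, at a price exponential in depth. Part (c) with $k=2$ shows that an exponential price is unavoidable in long contexts. With $k=\nu$, it shows that depth $O(\log^2T)$ forces $T/\operatorname{polylog}T$ reinstatements even at constant gain.

### 3.3 Why Depth Makes Replay Expensive

Sampling $r$ of $T$ items can inflate the squared norm of the error signal by a factor of about $T/r$. Repeating this at each layer gives a variance of order $(T/r)^L/T$. The lower bound says that no other way of choosing items avoids this compounding.

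Backpropagation alternates between attention matrices, which the forward pass reveals, and encoder Jacobians, which must be examined one item at a time. Forrelation [9] concerns a similar product, of known orthogonal matrices and unknown diagonal sign matrices. Our upper bound in Theorem 1 adapts the sampling argument that Bravyi et al. [13] gave for such products.

Inserting the lower bounds of Bansal and Sinha [11] or Sherstov, Storozhenko and Wu [12] into our transformer construction would give the exponent $1-1/L$ for one sequence. It would do so only for detecting a gradient of size $2^{-\Theta(L)}$, so the difficulty could be attributed to vanishing gradients.

We modify Tal's Gaussian construction [10] by replacing its signs with orthogonal matrices in dimension $O(L^2)$. These carry the signal through all layers almost without loss, while each matrix is independent of the signal that enters it. We then bound the likelihood ratio of a learner's observations in $L^p$. This gives the dependence on accuracy and batch size along with the dependence on depth.

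## 4 Discussion

A memory made of connection weights can support unbiased learning in a transformer of any depth. The added ingredient is a set of fast weights that hold errors until the corresponding items are replayed. However, the economy of the model in [1] does not extend to deep transformers in general. They require more replay, more experience, or control of their gain, and Theorems 1 and 2 quantify these alternatives.

Our lower bounds are worst-case statements. They use designed position biases and large encoders whose internal weights the learner cannot inspect. Trained models may be much easier, as the measurements in [7] on thinning attention gradients suggest.

The cost model also has limits. Computing a Jacobian or an eligibility trace for every item during encoding is charged $T$ evaluations per layer, although dedicated circuitry might make this cheap. Methods that change $\theta$ between sequences, such as weight perturbation, lie outside the model.

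Two questions remain open. At constant gain, our bounds do not determine the base of the exponential in depth. We have also used one memory neuron per item, and we do not know the cost when errors are stored in the overlapping ensembles of the K-winner MHN [1].

# Supplementary Information (SI)

## A Analysis of Prioritized Reinstatement

**Proposition 3.** *Prioritized reinstatement is unbiased and satisfies Theorem 2(a). On a $K$-stable sequence with $r\le T$,*

$$\mathbb E|\hat g-g|^2\le\frac1T\Big(\frac{3K^2T}{r}\Big)^L. \tag{S1}$$

*Proof.* Define $\tilde e^l_t=N_t\,e^l_t/(r\pi_t)$, where $N_t$ is the number of times neuron $t$ is selected at layer $l$. Set $\tilde e^l_t=0$ when $e^l_t=0$, and omit such $t$ from the sums below. Given the draws at higher layers, $\tilde e^l$ has mean $e^l$. The rule computes

$$e^L=\delta,\qquad e^{l-1}=D_l^\top\tilde e^l,\qquad \hat g=\sum_l(G^l)^\top\tilde e^l.$$

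The chain rule gives $X^1=G^1$, $X^l=G^l+D_lX^{l-1}$ and $g=(X^L)^\top\delta$. Substituting for $G^l$ and telescoping,

$$\hat g-g=\sum_l(X^l)^\top(\tilde e^l-e^l).$$

In decreasing order of $l$, the terms are martingale differences. Thus $\hat g$ is unbiased and their second moments add.

Write $|e|_1=\sum_t|e_t|$. By Eq. 3, the conditional second moment of term $l$ is at most

$$\frac1r\sum_t\frac{\|X^l_t\|^2|e^l_t|^2}{\pi_t}\le\frac2r\min\Big\{|e^l|^2\sum_t\|X^l_t\|^2,\ \ |e^l|_1^2\max_t\|X^l_t\|^2\Big\}. \tag{S2}$$

*Stable instances.* Conditionally on higher layers,

$$\mathbb E|\tilde e^l|^2\le|e^l|^2+\frac1r\sum_t\frac{|e^l_t|^2}{\pi_t}\le\Big(1+\frac{2T}r\Big)|e^l|^2.$$

Put $x=3K^2T/r\ge3$. Then $\mathbb E|e^l|^2\le x^{L-l}|\delta|^2$. By Eqs. 4 and S2, the total variance is at most

$$\frac2r\sum_{j<L}x^j\le\frac{3x^{L-1}}r\le\frac{x^L}T.$$

*Bounded gain.* Induction gives $\|X^l_t\|\le L\Lambda^{l-1}$, and the gain condition gives $|D_l^\top e|_1\le\Lambda|e|_1$. The quantity $|\tilde e^l|_1$ is an average of $r$ conditionally independent nonnegative variables. Each has mean $|e^l|_1$ and is at most $2|e^l|_1$, so each has variance at most $|e^l|_1^2$. Therefore

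$$\mathbb E|e^l|_1^2\le\big((1+1/r)\Lambda^2\big)^{L-l}.$$

Summing the second bound in Eq. S2 over $l$ proves Theorem 2(a). ∎

## B Lower Bounds

We first realize an alternating matrix product as the gradient of a transformer. We then choose its factors at random so that the product reveals a hidden sign, while few observations of the factors do not.

### B.1 Realizing a Matrix Product as a Gradient

Fix known orthogonal $N\times N$ matrices $M_2,\dots,M_L$. For each sequence $j$ and each $t\in[N]$, let $J^j_{1,t}$ be a unit column vector in $\mathbb R^d$ and $J^j_{L,t}$ a unit row vector. For $1<l<L$, let $J^j_{l,t}\in O(d)$. Write $\mathbf J^j_l$ for the block diagonal matrix with blocks $J^j_{l,t}$.

**Proposition 4.** *Suppose $T\ge N(1+\#\{l:M_l\ne I\})$. There are a two-head transformer of width $O(d)$, with one scalar parameter, and a batch on which it is $1$-stable, such that sequence $j$ has gradient*

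$$g_j=\frac1N\mathbf 1^\top\mathbf J^j_L(M_L\otimes I)\,\mathbf J^j_{L-1}\cdots(M_2\otimes I)\,\mathbf J^j_1\mathbf 1. \tag{S3}$$

*Its gain is at most $1+\max_{l,t}\sum_s|(M_l)_{ts}|$. The attention layers, loss and forward activity do not depend on the $J$'s. A reinstatement on sequence $j$ reveals at most one block $J^j_{l,t}$, whose index is determined by the learner's choice.*

*Proof.* Assign to each layer a group of $N$ consecutive positions, and let $\tau_l(t)$ be the $t$-th position in the group of layer $l$. Layer $l$ reuses the group of layer $l-1$ if $M_l=I$, and takes the next group otherwise.

The token at position $\tau$ of sequence $j$ is the label $(j,\tau)\in\mathbb Z^2$. Every encoder copies the label, outputs zero queries and keys, and outputs a vector $z$ that both heads use as their value. For each label, choose a smooth function $\chi_{j,\tau}$ on $\mathbb R^2$ that equals one near that label and vanishes at distance $1/3$ or more. On label input $w$, the first encoder outputs

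$$z=\theta\sum_{j,t}\chi_{j,\tau_1(t)}(w)\,J^j_{1,t}.$$

For $l\ge2$, split $M_l=M_l^+-M_l^-$ into its entrywise positive and negative parts, with row sums $\alpha_t^\pm$. Choose the biases of layer $l-1$ so that, at position $\tau_l(t)$, head $\pm$ gives weight $(M_l^\pm)_{ts}/\alpha_t^\pm$ to position $\tau_{l-1}(s)$. This respects causality. In all unspecified cases, including $\alpha_t^\pm=0$, a head attends to its own position. Given head outputs $o^\pm$, encoder $l$ outputs

$$z=\sum_{j,t}\chi_{j,\tau_l(t)}(w)\,J^j_{l,t}\,(\alpha_t^+o^+-\alpha_t^-o^-).$$

In layer $L$, position $T$ attends uniformly to the last group and produces a scalar $\hat y$. The loss is $\frac12(\hat y+1)^2$, and we evaluate at $\theta=0$.

We have $\hat y=\theta g_j$, which proves Eq. S3. At $\theta=0$ every value is zero. Hence the forward activity is independent of the $J$'s, and derivatives with respect to queries and keys vanish.

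The map $D_l$ acts as the identity on labels and as $\mathbf J^j_l(M_l\otimes I)$ between the values of the two groups. It is zero elsewhere. This gives $\|D_l\|=1$ and the stated gain. The normalizations hold because $|\delta|^2=1/N$, $|\delta|_1=1$, $\sum_t\|X^l_t\|^2\le N$ and $\|G^l_t\|\le1$.

Any encoder input lies in the support of at most one $\chi$. An affine combination of patterns from sequence $j$ has first label coordinate $j$, so it can only reach a block of that sequence. ∎

**Remark.** For $n=1$, this proof allows the learner to evaluate the encoders at arbitrary inputs.

### B.2 A Hidden Signal That Survives Depth

Call an orthogonal $N\times N$ matrix $M$ *$\beta$-flat* if, for every $m$, each submatrix with at most $m$ rows and at most $m$ columns has norm at most $\beta\sqrt{m/N}$. Necessarily $\beta\ge1$.

Fix such a matrix with $N\ge10^4$, a number of stages $k\ge2$, a strength $\eta\in(0,1]$ and a sign $y$. Put $d=100k^2$. For $l<k$, draw independent $N\times d$ standard Gaussian matrices $\xi^l$, and set $\zeta^{l+1}=M\xi^l$.

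A *site* is a pair $i=(l,t)\in[k]\times[N]$. Its incoming vector $\zeta_i$ and outgoing vector $\xi_i$ are row $t$ of $\zeta^l$ and $\xi^l$, where these exist. Given these vectors, draw observations independently at the sites.

- **Stage 1.** Set $\omega_i=\xi_i$ and $J_i=\omega_i/|\omega_i|$.
- **Stages $1<l<k$.** Draw $\omega_i=J_i$ uniformly from the orthogonal matrices that take $\zeta_i/|\zeta_i|$ to $\xi_i/|\xi_i|$.
- **Stage $k$.** With probability $\eta$, set $\omega_i=y\zeta_i$. Otherwise let $\omega_i$ be a fresh standard Gaussian vector. Set $J_i=\omega_i^\top/|\omega_i|$.

Use $n$ independent copies with the same $y$, one for each sequence. Let $\bar g$ be the mean of the products in Eq. S3, taken with $k$ stages and every $M_l=M$.

**Proposition 5.** *If $nN\eta^2\ge10^4$, then $\mathbb P(|\bar g-\eta y|\ge\eta/2)\le1/25$.*

*Proof.* Consider one copy. Give $N\times d$ matrices the inner product $\langle Y,Y'\rangle=N^{-1}\sum_tY_t\cdot Y'_t$, with norm $\|\cdot\|_N$. A hat denotes normalization of each row to unit length.

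The signal entering stage 2 is $Y^2=M\hat\xi^1$. To obtain $Y^{l+1}$, apply $J_{l,t}$ to row $t$ of $Y^l$ and then multiply by $M$. Both operations are isometries, so $\|Y^k\|_N=1$.

A standard Gaussian $\xi\in\mathbb R^d$ satisfies

$$\mathbb E(|\xi|-\sqrt d)^2\le\mathbb E(|\xi|^2-d)^2/d=2.$$

At a middle site, $\zeta_i$ and $\xi_i$ are independent standard Gaussians. The Gaussian Poincaré inequality gives $\operatorname{Var}|\xi|\le1$, so

$$\mathbb E|J_i\zeta_i-\xi_i|^2=\mathbb E(|\zeta_i|-|\xi_i|)^2\le2.$$

Now track the root mean square of $\|Y^l-\zeta^l/\sqrt d\|_N$. It is at most $\sqrt{2/d}$ for $l=2$, and each middle stage adds at most $\sqrt{2/d}$. Replacing $\zeta^k/\sqrt d$ by $\hat\zeta^k$ adds at most this amount once more. Thus

$$\mathbb E\|Y^k-\hat\zeta^k\|_N^2\le2k^2/d=1/50.$$

Condition on everything except the last-stage observations. The product then has variance at most $N^{-2}\sum_t|Y^k_t|^2=1/N$, and its mean is

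$$\eta y\langle\hat\zeta^k,Y^k\rangle=\eta y\big(1-\tfrac12\|Y^k-\hat\zeta^k\|_N^2\big).$$

Averaging over the copies gives $\mathbb E|\bar g-\eta y|\le\eta/100+(nN)^{-1/2}\le\eta/50$. Markov's inequality completes the proof. ∎

### B.3 Few Observations Do Not Reveal the Sign

**Proposition 6.** *Put $p=\log(kN)$, $\lambda=25p^2\beta^2d$ and $\Gamma=nN\eta^2$. Suppose $\Gamma\ge1$ and*

$$\mathrm e^3p\lambda\,\frac RN\,\Gamma^{1/k}\le\frac1{100}. \tag{S4}$$

*If $y$ is uniform, a learner that processes the copies in order and adaptively observes at most $R$ sites in each guesses $y$ with probability at most $0.51$.*

We need two lemmas. Call a function of independent variables *fully centered* if averaging over any one of them gives zero.

The first lemma controls adaptivity. It is an $L^p$ analogue, for general product spaces, of the Fourier growth bound in [12]. Martingale inductions on the degree were used for related bounds in [16].

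**Lemma 7.** *Let $(\omega_i)_{i\in I}$ be finitely many independent variables, and let $p\ge2$. For each $m$-element set $S\subseteq I$, let $\psi_S(\omega_S)\in L^p$ be fully centered. A deterministic procedure adaptively observes distinct coordinates $i_1,i_2,\dots$. With $Q_R=\{i_1,\dots,i_R\}$,*

$$\Big\|\sum_{S\subseteq Q_R}\psi_S\Big\|_p\le(p-1)^{m/2}\binom Rm^{1/2}\Big(m!\sum_S\|\psi_S\|_p^p\Big)^{1/p}.$$

*Proof.* We use the inequality $\|\sum_j\Delta_j\|_p^2\le(p-1)\sum_j\|\Delta_j\|_p^2$, valid for martingale differences when $p\ge2$ [17].

Induct on $m$, the case $m=0$ being immediate. Let $\Delta_j$ be the sum of $\psi_S$ over $S\subseteq Q_j$ containing $i_j$. Given the earlier observations, $\omega_{i_j}$ has its original law $\mu_{i_j}$. Full centering therefore makes the $\Delta_j$ martingale differences.

For a coordinate $i$ and a value $w$, define a fully centered family of degree $m-1$ by

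$$\psi^{i,w}_{S'}(\omega_{S'})=\psi_{S'\cup\{i\}}(\omega_{S'},w)\quad\text{if } i\notin S',$$

and $\psi^{i,w}_{S'}=0$ otherwise. Condition on the past, and bound the contribution of the chosen coordinate by the sum over all coordinates. The induction hypothesis gives

$$\begin{aligned}
\mathbb E|\Delta_j|^p&\le\sum_i\int\mathbb E\Big|\sum_{S'\subseteq Q_{j-1}}\psi^{i,w}_{S'}\Big|^p\,d\mu_i(w)\\
&\le\Big[(p-1)^{m-1}\binom{j-1}{m-1}\Big]^{p/2}(m-1)!\sum_i\sum_{S\ni i}\|\psi_S\|_p^p.
\end{aligned}$$

Each $S$ is counted $m$ times. Apply the martingale inequality and the identity $\sum_{j\le R}\binom{j-1}{m-1}=\binom Rm$. ∎

The second lemma bounds the dependence between adjacent stages.

**Lemma 8.** *Let $\xi\in(\mathbb R^d)^a$ and $\zeta\in(\mathbb R^d)^b$, with $a,b\ge1$, be jointly Gaussian and each standard. Suppose their cross-covariance has norm at most $\kappa$, where $p\ge2$ and $5p\kappa\sqrt d\le1$. Let $\phi$ be their density relative to independent standard Gaussians. Let $\Pi=\prod_i(I-\mathbb E_i)$ center each of the $a+b$ vectors under that reference law. Then, under the reference law,*

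$$\|\Pi\phi\|_p\le(5p\kappa\sqrt d)^{\max(a,b)}.$$

*Proof.* Rotate $\xi$ and $\zeta$ separately so that the cross-covariance is diagonal. Call the new coordinates $\xi',\zeta'$, and call the $d\min(a,b)$ singular values $\sigma_s\le\kappa$. Mehler's formula [18] gives the $L^2$ expansion

$$\phi=\sum_{j\ge0}\phi_j,\qquad \phi_j=\sum_{|\alpha|=j}\sigma^\alpha H_\alpha(\xi')H_\alpha(\zeta'),$$

where the $H_\alpha$ are orthonormal Hermite polynomials.

The polynomial $\phi_j$ has degree at most $j$ in each of $\xi$ and $\zeta$. If $j<\max(a,b)$, each of its monomials omits one of the original vectors, so $\Pi\phi_j=0$.

If $j\ge\max(a,b)$, the number of multi-indices is at most $\binom{j(d+1)}j\le(6d)^j$. Since $\Pi$ is an orthogonal projection, $\|\Pi\phi_j\|_2\le(\kappa\sqrt{6d})^j$.

Gaussian hypercontractivity states that a polynomial $P$ of degree at most $2j$ satisfies $\|P\|_p\le(p-1)^j\|P\|_2$ [18]. Since $\Pi$ does not raise degrees, $\|\Pi\phi_j\|_p\le x^j$ with $x=p\kappa\sqrt{6d}<1/2$. The sum over $j\ge\max(a,b)$ is at most $(2x)^{\max(a,b)}$, and $2\sqrt6<5$. ∎

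*Proof of Proposition 6.* Fix the learner's random choices. By giving it extra observations, we may assume that it observes exactly $R$ distinct sites per copy. Eq. S4 implies $\lambda R/N<1$. We first treat one copy.

**The reference law.** Under $\mathbb P_0$, let all the $\xi_i$ and $\zeta_i$ be independent standard Gaussians, and generate the observations from them as before. The sites are then independent. Observations are Gaussian at the end stages and Haar distributed at the middle stages, so their law does not depend on $y$.

At a middle site, an equivalent construction is to draw a Haar matrix $\omega_i$ independently of $\zeta_i$, and to give $\xi_i$ the direction of $\omega_i\zeta_i$ and an independent length. By rotation invariance,

$$\omega_i\text{ is independent of }\zeta_i,\quad\text{and}\quad\omega_i\text{ is independent of }\xi_i. \tag{S5}$$

**Expanding the likelihood.** Fix a set $Q$ of at most $R$ sites, and write $Q_l$ for its part at stage $l$. For $A\subseteq Q_l$ and $B\subseteq Q_{l+1}$, let $\phi_{A,B}$ be the density of the true law of $(\xi_A,\zeta_B)$ relative to $\mathbb P_0$. It exists because the cross-covariance is $M_{B,A}\otimes I$, which has norm below one by flatness. Put $\phi^{A,B}=\Pi\phi_{A,B}$.

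Averaging a density over one vector removes that vector from it. Expanding the identity as $\prod_i\big(\mathbb E_i+(I-\mathbb E_i)\big)$ therefore gives

$$\phi_{Q_l,Q_{l+1}}=\sum_{A\subseteq Q_l,\ B\subseteq Q_{l+1}}\phi^{A,B}.$$

Here $\phi^{\emptyset,\emptyset}=1$. Also $\phi^{A,B}=0$ if exactly one of $A,B$ is empty, because both marginals are standard.

The pairs $(\xi^l,\zeta^{l+1})$ are independent across $l$. The likelihood ratio of $\omega_Q$ is thus

$$Z_Q=\mathbb E_0\Big[\prod_{l<k}\phi_{Q_l,Q_{l+1}}\ \Big|\ \omega_Q\Big].$$

Expand the product into terms $\prod_l\phi^{A_l,B_{l+1}}$. Suppose a middle site lies in exactly one of $A_l$ and $B_l$. The term then involves just one of that site's two vectors, and it is centered in that vector. By Eq. S5 and the independence of sites, its conditional expectation is zero.

Only terms with $A_l=B_l$ at every middle stage remain. Hence

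$$Z_Q=\sum_{S\subseteq Q}\psi_S,\qquad\psi_S=\mathbb E_0\Big[\prod_{l<k}\phi^{S_l,S_{l+1}}\ \Big|\ \omega_S\Big]. \tag{S6}$$

The function $\psi_S$ does not depend on $Q$. It is fully centered, because averaging over $\omega_i$ returns the vectors at site $i$ to their independent reference law. We have $\psi_\emptyset=1$, and every other $\psi_S$ vanishes unless $S$ meets all $k$ stages.

**Bounding one term.** Let $|S|=m$, $m_l=|S_l|\ge1$ and $m_*=\min_lm_l$. Then $1\le m_*\le m/k$.

Given a last-stage observation, $\zeta_i$ equals $y\omega_i$ with probability $\eta$ and is otherwise a fresh Gaussian. Centering removes the second case, so each last-stage site contributes a factor $\eta$. Apply Jensen's inequality to the remaining conditional expectation, and use the independence of the factors under $\mathbb P_0$. Lemma 8 with $\kappa=\beta\sqrt{m/N}$ gives

$$\|\psi_S\|_p\le\eta^{m_k}\prod_{l<k}\Big(\frac{\lambda m}N\Big)^{\max(m_l,m_{l+1})/2}.$$

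Choose a stage attaining $m_*$, and assign each other stage to the adjacent pair leading toward it. Distinct stages receive distinct pairs, so $\sum_{l<k}\max(m_l,m_{l+1})\ge m-m_*$. Since $1\le\lambda m\le N$ and $N\eta^2=\Gamma/n$,

$$\|\psi_S\|_p\le\Big(\frac{\lambda m}N\Big)^{m/2}\Big(\frac{N\eta^2}{\lambda m}\Big)^{m_*/2}\le\frac1{\sqrt n}\Big(\frac{\lambda m\,\Gamma^{1/k}}N\Big)^{m/2}. \tag{S7}$$

**Allowing adaptivity.** The event that the learner follows a given list of sites is determined by the observations at those sites. The likelihood ratio of its transcript is therefore $Z_Q$, evaluated at the set $Q$ that it chooses.

Apply Lemma 7 to the terms of degree $m$ in Eq. S6. There are at most $(kN)^m$ ordered $m$-tuples of sites, and $(kN)^{m/p}=\mathrm e^m$. Using $\binom Rm\le(\mathrm eR/m)^m$ and Eqs. S4 and S7, these terms have total $L^p$ norm at most

$$\frac1{\sqrt n}\Big(\mathrm e^3p\lambda\frac RN\Gamma^{1/k}\Big)^{m/2}\le\frac{10^{-m}}{\sqrt n}.$$

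Summing over $m\ge2$ gives $\|Z_Q-1\|_2\le1/(90\sqrt n)$. Since $\mathbb E_0Z_Q=1$, it follows that $\mathbb E_0Z_Q^2\le1+1/(8100n)$.

**Combining the copies.** This bound holds for each copy conditionally on any transcript of the earlier copies. The likelihood ratio of the full transcript thus has second moment at most $\mathrm e^{1/8100}$.

For either sign, the transcript is within total variation distance $\frac12(\mathrm e^{1/8100}-1)^{1/2}<1/100$ of the same reference law. The two transcript laws are within $1/50$ of each other, so no guess succeeds with probability above $0.51$. ∎

### B.4 Flat Mixing Matrices

**Lemma 9.** *(i) For every $N$, there is a $\beta$-flat orthogonal matrix with $\beta^2=32\log(9N)$.*

*(ii) For $N=2^\nu$, there is one with $\beta\le C\nu^3$ that is a product of $2\nu$ orthogonal matrices, each with absolute row sums $\sqrt2$.*

*Proof.* (i) For a Haar matrix $M$ and fixed unit vectors $x,x'$, concentration on the sphere gives

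$$\mathbb P(|x^\top Mx'|>s)\le2\mathrm e^{-Ns^2/2}.$$

The unit sphere in $\mathbb R^m$ has a $1/4$-net of size at most $9^m$. The norm of an $m\times m$ matrix is at most twice its largest bilinear value on this net. By a union bound, flatness fails at size $m$ with probability at most

$$2(9N)^{2m}\mathrm e^{-\beta^2m/8}=2(9N)^{-2m}.$$

The sum over $m\ge1$ is below one.

(ii) We use the following case of the main estimate of Rudelson and Vershynin [19]. For $x_1,\dots,x_N\in\{\pm1\}^N$, independent uniform signs $\sigma_i$, and $2\le m\le N$,

$$\mathbb E\max_{|A|\le m}\Big\|\sum_i\sigma_i(x_ix_i^\top)_{A,A}\Big\|\le C\sqrt m\,\log^2N\,\max_{|A|\le m}\Big\|\sum_i(x_ix_i^\top)_{A,A}\Big\|^{1/2}.$$

Let $F$ be the orthogonal Walsh–Hadamard matrix, take the $x_i$ to be the rows of $\sqrt N F$, and set $M=F\operatorname{diag}(\sigma)F$. Since $\sum_ix_ix_i^\top=NI$,

$$\mathbb E\Big[\sqrt{N/m}\,\max_{|A|\le m}\|M_{A,A}\|\Big]\le C\nu^2.$$

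Sum over $m=2,4,\dots,N$. Some choice of signs makes the sum at most $C\nu^3$. Every submatrix with at most $m$ rows and columns lies in a principal submatrix whose size is a power of two between $2$ and $4m$. This proves flatness.

Finally, $F$ is a product of $\nu$ orthogonal butterfly matrices, each with two entries $\pm1/\sqrt2$ per row. Absorb $\operatorname{diag}(\sigma)$ into one factor. ∎

### B.5 Proofs of the Main Theorems

*Proof of Theorem 1.* For the upper bound, put $r=\lceil3K^2\rho\rceil$. If $r\ge T$, reinstate each item once per layer with weight one, which gives the exact gradient. Otherwise, Eq. S1 bounds the variance for each sequence by $(T/\rho)^L/T=n\varepsilon^2$. The mean of the $n$ independent unbiased estimates has accuracy $\varepsilon$.

For the lower bound, take

$$k=L,\qquad N=\lfloor T/L\rfloor,\qquad\eta=\max\{4\varepsilon,\ 100/\sqrt{nN}\}\le1.$$

Take $M$ from Lemma 9(i) and a uniform sign $y$. Draw the factors as in Section B.2, and form the transformer of Proposition 4. Then $10^4\le\Gamma\le10^4\,nT\varepsilon^2$ and $p\lambda\le CL^2\log^4T$. Hence Eq. S4 holds whenever $R\le c\rho/(L^3\log^4T)$.

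Suppose a learner with this budget has accuracy $\varepsilon$ on every instance. Then $|\hat g-\bar g|<2\varepsilon\le\eta/2$ with probability at least $3/4$. By Proposition 5, the sign of $\hat g$ equals $y$ with probability at least $3/4-1/25=0.71$. Each reinstatement can be simulated by observing at most one site, so this contradicts Proposition 6. ∎

*Proof of Theorem 2.* Part (a) was proved in Proposition 3.

(b) With $r=1$, Proposition 3 bounds the variance for one sequence by

$$\min\{3^LT^{L-1},\ 2^LL^3\Lambda^{2(L-1)}\}\le C^LT_0^{L-1}.$$

Averaging over sequences gives the upper bound.

For the lower bound, use the instances from Theorem 1 with $N=\lfloor T_0/L\rfloor$. They fit in a context of length $T$ and have gain at most $1+\sqrt N\le\Lambda$. Apply the preceding argument at accuracy $\varepsilon'=\max\{\varepsilon,(nT_0)^{-1/2}\}\le1/4$. It gives

$$R\ge\frac{cT_0}{L^3\log^4T_0}\,\max\{nT_0\varepsilon^2,1\}^{-1/L}.$$

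For large $T_0$ and fixed $R$, the maximum cannot equal one. Solving for $n$ gives the claim.

(c) Take $N=2^\nu$, $n=\eta=1$, and $k$ stages, with $M$ from Lemma 9(ii). Implement each multiplication by $M$ through its $2\nu$ factors, using known blocks $J=I$ between them. This takes $1+2\nu(k-1)\le2\nu k$ layers and as many groups of positions. Insert further middle layers with $M_l=I$ and $J=I$ to reach depth $L$.

By Proposition 4, the instance is $1$-stable and has gain at most $1+\sqrt2<3$. Here $\Gamma=N\ge10^4$ and $p\lambda=25p^3\beta^2d\le C\nu^{11}$. Thus Eq. S4 holds for $R\le cN^{1-1/k}/\nu^{11}$. Propositions 5 and 6 rule out accuracy $1/4$ exactly as in the proof of Theorem 1. ∎
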